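\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rd}{{\mathbf{R}^d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
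\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{The optimal localization error in sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local sum-of-norms clustering fuses datapoints over a length scale $1/\gamma$. Dunlap and Mourrat bounded the mean-square distance to the limit $\gamma=\infty$ by $C\gamma^{-1/3}$ on certain star-shaped domains, and suggested that the exponent could be raised to $1/2$. We show that the optimal exponent is $1$, after correcting the limiting functional. The upper bound holds on every Lipschitz domain, and is attained by two clusters separated by a valley in the density. For data at $\infty$-Wasserstein distance $\delta$ from the underlying measure, we find the exact order of the worst-case error for every $\gamma$, and prove that with $\gamma=\delta^{-1/2}$ the method is optimal among all algorithms. We also prove upper and lower bounds for independent samples.
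\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

Given datapoints $x_1,\ldots,x_N\in\Rd$, sum-of-norms clustering \cite{PDSD,HVBJ,LOL} selects representatives $y_1,\ldots,y_N\in\Rd$ by minimizing
\begin{equation}\label{e.discrete}
\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\la}{N^2}\sum_{m,n=1}^N w(|x_m-x_n|)\,|y_m-y_n|,
\end{equation}
and groups the points that share a representative. With a constant weight $w$, the method can fail on data drawn from two nearby balls \cite{DM24}. Dunlap and Mourrat \cite{DM22} showed that the localized weight $w(r)=\ga^{d+1}\e^{-\ga r}$ removes this defect.

Their analysis splits the mean-square error into two parts. The first comes from replacing the data by the underlying measure $\mu$. It is at most $C\ga\de$, where $\de$ is the $\infty$-Wasserstein distance between the two \cite[Proposition~3.1]{DM22}. The second, which we call the \emph{localization error}, compares the minimizer for $\mu$ with its limit as $\ga\to\infty$. They bound it by $C\ga^{-1/3}$ for every $\la$, when $\mu$ has a positive Lipschitz density on an ``effectively star-shaped'' domain \cite[Theorem~4.1]{DM22}. For $N$ independent samples in dimension $d\ge2$, the two bounds combine to give $N^{-1/(4d)}$, up to logarithms. Sharpness is left open in \cite{DM22}. The authors expect that a better treatment of the boundary would give $\ga^{-1/2}$, which would lead to $N^{-1/(3d)}$.

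We determine how far each of the two bounds can be improved. The localization error is at most $C\ga^{-1}$, uniformly in $\la$, on every Lipschitz domain, and an explicit density attains this rate. The bound $C\ga\de$ cannot be improved in its contribution to the total error, whose worst case is exactly of order $\min(1,\ga^{-1}+\ga\de)$. The best choice of $\ga$ thus gives $\de^{1/2}$, and we show that no algorithm can recover the limiting clustering more accurately. For independent samples we obtain the rate $N^{-1/(d+2)}$, up to a logarithm, together with lower bounds whose exponent matches it for $d=1$ and asymptotically as $d\to\infty$.

We also find that the limit is not the one stated in \cite{DM22} when $d\ge2$. The limiting fusion term is a total variation, but it measures the gradient in a norm other than the Frobenius norm. The main theorem of \cite{DM22} concerns large $\la$, where the two limits agree, and is not affected.

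The convergence of nonlocal energies to the total variation goes back to \cite{BBM,Ponce}, and was extended to point clouds in \cite{GS}. These results are qualitative. Second-order asymptotics are derived in \cite{CNP} for strongly convex integrands, a class that excludes the total variation. Apart from \cite{DM22}, the closest work is that of Garc\'ia Trillos, Murray and Thorpe \cite{GMT} on Cheeger cuts of data on closed manifolds. They also obtain the power $1/3$ of the localization length, and the rate $N^{-1/(4d+2)}$ for the Cheeger constant. In \cite[Remark~2.4]{GMT}, they attribute the loss to the lack of a mollifier adapted to the weight, of the kind that is available for Dirichlet energies \cite{BIK}. Our upper bounds rest on the construction of such a mollifier. Finite-sample guarantees for \eqref{e.discrete} with general weights, which do not involve a continuum limit, can be found in \cite{STY,RX}.

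\subsection{Precise statements and proof strategy}

Let $K_\ga(z):=\ga^{d+1}\e^{-\ga|z|}$. For a compactly supported finite measure $\nu$ and $u\in(L^2(\nu))^d$, we set, as in \cite{DM22},
\begin{align*}
F_{\nu,\ga}(u)&:=\iint K_\ga(x-y)|u(x)-u(y)|\dif\nu(x)\dif\nu(y),\\
J_{\nu,\la,\ga}(u)&:=\int|u(x)-x|^2\dif\nu(x)+\la F_{\nu,\ga}(u),
\end{align*}
and write $u_{\nu,\la,\ga}$ for the minimizer of $J_{\nu,\la,\ga}$. For an empirical measure this is \eqref{e.discrete}.

Let $U\subseteq\Rd$ be a bounded connected open set with Lipschitz boundary; several components are discussed in Remark~\ref{r.components}. For $\Lambda\ge1$, let $\cP=\cP(U,\Lambda)$ be the set of probability measures $\mu$ on $U$ whose density $\rho$ is $\Lambda$-Lipschitz and takes values in $[\Lambda^{-1},\Lambda]$. We define a norm on $d\times d$ matrices, and a constant, by
\[
\Phi(A):=\int_\Rd\e^{-|z|}|Az|\dif z,\qquad \cc:=\int_\Rd\e^{-|z|}|z_1|\dif z.
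\]
For $\mu\in\cP$ and $u\in(L^2(U)\cap\BV(U))^d$, let
\[
F_{\mu,*}(u):=\int_U\rho^2\,\Phi(Du),\qquad
J_{\mu,\la,*}(u):=\int|u(x)-x|^2\dif\mu(x)+\la F_{\mu,*}(u),
\]
where $\Phi(Du)$ is the total variation measure of $Du$ for the norm $\Phi$. The minimizer of $J_{\mu,\la,*}$ is denoted by $u_{\mu,\la,*}$.

We consider two models for the data. In the first, we observe a perturbation of $\mu$ of size $\de$, and the worst-case error is
\[
\cE_\de(\ga):=\sup_{\mu,\nu,\pi}\int|u_{\nu,\la,\ga}(y)-u_{\mu,\la,*}(x)|^2\dif\pi(x,y).
\]
Here $\mu\in\cP$, $\nu$ is a probability measure, and $\pi$ is a coupling of $\mu$ and $\nu$ under which $|x-y|\le\de$. In the second, we observe the empirical measure $\mu_N$ of independent samples $X_1,\ldots,X_N$ from $\mu$, and the worst-case error is
\[
\cR_N(\ga):=\sup_{\mu\in\cP}\E\int|u_{\mu_N,\la,\ga}-u_{\mu,\la,*}|^2\dif\mu_N.
\]
In these definitions, the minimizer $u_{\nu,\la,\ga}$ or $u_{\mu_N,\la,\ga}$ may be replaced by the output of any algorithm that sees the data and knows all parameters other than $\mu$. We write $\cE_\de^{\mathrm{opt}}$ and $\cR_N^{\mathrm{opt}}$ for the infima of the resulting errors over all algorithms.

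\begin{thm}[Upper bounds]\label{t.upper}
There exists $C<\infty$, depending only on $U$ and $\Lambda$, such that for every $\mu\in\cP$, $\la>0$ and $\ga\ge1$,
\begin{equation}\label{e.main}
|\inf J_{\mu,\la,\ga}-\inf J_{\mu,\la,*}|+\int|u_{\mu,\la,\ga}-u_{\mu,\la,*}|^2\dif\mu\le C\ga^{-1}.
\end{equation}
Moreover, for every $\de\in(0,1]$ and $N\ge2$,
\begin{align}
\cE_\de(\ga)&\le C\min(1,\ga^{-1}+\ga\de),\label{e.main.W}\\
\cR_N(\ga)&\le C\ga^{-1}+C\big(\ga^dN^{-1}\log N\big)^{1/2}.\label{e.main.N}
\end{align}
\end{thm}

\begin{thm}[Lower bounds]\label{t.lower}
Let $d\ge1$ and $U=(-1,1)\times(0,1)^{d-1}$. There exist $\Lambda,\la,c\in(0,\infty)$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item There is a measure $\mu\in\cP$ such that
\[
\liminf_{\ga\to\infty}\ \ga\int|u_{\mu,\la,\ga}-u_{\mu,\la,*}|^2\dif\mu>0.
\]
\item For every $\ga\ge1$ and $\de\in(0,1]$,
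\[
\cE_\de(\ga)\ge c\min(1,\ga^{-1}+\ga\de)\qquad\text{and}\qquad\cE_\de^{\mathrm{opt}}\ge c\,\de^{1/2}.
\]
\item For every $\ga\ge1$ and $N\ge2$,
\[
\cR_N(\ga)\ge c\max\Big(\ga^{-1},\frac{N^{-1/d}}{\log N}\Big)\qquad\text{and}\qquad\cR_N^{\mathrm{opt}}\ge c\,N^{-2/(d+5)}.
\]
\end{enumerate}
\end{thm}

Thus \eqref{e.main} and \eqref{e.main.W} are sharp in every dimension, and $\cE_\de(\de^{-1/2})$ is within a constant factor of $\cE_\de^{\mathrm{opt}}$. The bound \eqref{e.main.N} is sharp for all $\ga\le(N/\log N)^{1/(d+2)}$. The best exponent of $1/N$ that the method can reach lies between $\frac1{d+2}$ and $\min(\frac1d,\frac2{d+5})$; we do not determine it when $d\ge2$. In our examples, the support of $\mu$ is connected and $u_{\mu,\la,*}$ has exactly two clusters. We claim no lower bound in the regime where $\la$ is so large that each component of the support collapses to a point.

The limit proposed in \cite{DM22} is the functional $J_{\mu,\la,\infty}$ obtained from $J_{\mu,\la,*}$ by replacing $\Phi(A)$ with $\cc|A|$, where $|A|$ is the Frobenius norm. Let $u_{\mu,\la,\infty}$ be its minimizer. The identity $\Phi(A)=\cc|A|$ is used in Steps~3 and~6 of the proof of \cite[Theorem~4.1]{DM22}. It holds for matrices of rank one, but not in general. The next proposition and \eqref{e.main} show that the statement of that theorem has to be changed.

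\begin{prop}\label{p.frobenius}
Let $d\ge2$ and $\mu\in\cP$. For every sufficiently small $\la>0$, we have $\inf J_{\mu,\la,\infty}<\inf J_{\mu,\la,*}$ and $u_{\mu,\la,\infty}\ne u_{\mu,\la,*}$.
\end{prop}

The main task in Theorem~\ref{t.upper} is to turn the nonlocal minimizer into a competitor for the local problem. In \cite{DM22,GMT}, this is done by mollifying at a scale much larger than $1/\ga$ and using a Taylor expansion. We mollify at the scale $1/\ga$ itself. We exhibit a probability density $\chi$ with exponential tails such that, for every bounded $u\colon\Rd\to\Rd$,
\begin{equation}\label{e.lossless}
\int_\Rd\Phi(D(\chi*u))\dif x\le\iint\e^{-|x-y|}|u(x)-u(y)|\dif x\dif y.
\end{equation}
The point is that the constant is exactly $1$. This holds because every directional derivative of $\chi*u$ is an average, with nonnegative weights, of finite differences of $u$ in the same direction. Near $\partial U$ this representation produces an error comparable to the energy in a boundary layer. We absorb it by showing that the local problem can ignore a layer of width $t$ at a cost $O(t)$.

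For Theorem~\ref{t.lower}, we show that if the density has a deep V-shaped valley, then $u_{\mu,\la,*}$ takes one value on each side of the valley floor. Moving the floor by $h$ changes $u_{\mu,\la,*}$ by order $h$ in mean square, but requires moving the mass only by $O(h^2)$.

\subsection{Outline of the paper}
Section~\ref{s.basic} collects preliminary facts and proves Proposition~\ref{p.frobenius}. The mollifier is constructed in Section~\ref{s.mollifier} and used in Section~\ref{s.compare} to compare the functionals. Theorem~\ref{t.upper} follows in Section~\ref{s.upper}. Section~\ref{s.valley} solves the limiting problem for densities with a valley, and Section~\ref{s.lower} proves Theorem~\ref{t.lower}.

\section{Basic properties of the functionals and the domain}\label{s.basic}

We write $\eps:=1/\ga\in(0,1]$ and $\tau(x):=\dist(x,\partial U)$. Balls $B(x,r)$ are closed, and $\widehat U$ is the closed convex hull of $U$. Unless we say otherwise, the constants $C,c\in(0,\infty)$ depend only on $U$ and $\Lambda$.

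By \cite[Theorems~2.38, 2.39 and~3.9]{AFP}, the functional $F_{\mu,*}$ is lower semicontinuous in $L^1$, and each $u\in(\BV(U))^d$ is an $L^1$ limit of smooth functions $u_k$ with $F_{\mu,*}(u_k)\to F_{\mu,*}(u)$. The direct method gives a unique minimizer of $J_{\mu,\la,*}$, as in \cite[Proposition~2.1]{DM22}.

Let $J$ be any of our functionals, $\nu$ its underlying measure, and $u_0$ its minimizer. Since $u\mapsto J(u)-\int|u|^2\dif\nu$ is convex,
\begin{equation}\label{e.convex}
\int|u-u_0|^2\dif\nu\le J(u)-J(u_0).
\end{equation}
Composing $u$ with the projection onto the convex hull of $\supp\nu$ increases neither term of $J$. (For $F_{\mu,*}$, check this on smooth functions and pass to the limit.) Hence $u_0$ takes values in this convex hull. Comparison with a constant function gives
\begin{equation}\label{e.apriori}
0\le\inf J\le(\diam\supp\nu)^2.
\end{equation}

We use four standard properties of bounded connected Lipschitz domains.
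\begin{enumerate}
\item[(G1)] We have $|U\cap B(x,r)|\ge cr^d$ for $x\in\overline U$ and $r\le1$, and $|U\cap\{\tau\le r\}|\le Cr$ for $r>0$.
\item[(G2)] Any $x,y\in\overline U$ are joined by a path in $\overline U$ of length at most $C|x-y|$.
\item[(G3)] For $x\in\overline U$, $r>0$ and $u\in(\BV(U))^d$,
\[
\iint_{(U\cap B(x,r))^2}|u(y)-u(y')|\dif y\dif y'\le Cr^{d+1}|Du|(U\cap B(x,Cr)).
\]
\item[(G4)] There are $t_0>0$ and $V\in\mathcal C^\infty_{\mathrm c}(\Rd;\Rd)$ such that, for $t\in[0,t_0]$, the map $x\mapsto x+tV(x)$ is a diffeomorphism of $\Rd$ sending $U$ into $U\cap\{\tau\ge t\}$.
\end{enumerate}
Property (G3) is the Poincar\'e inequality, applied in a ball or a boundary chart for small $r$, and in $U$ otherwise. The field in (G4) is obtained by gluing the inward directions of the boundary charts; see \cite[Section~2]{EG}.

\begin{prop}\label{p.layer}
Let $\mu\in\cP$. For every $t\ge0$ and every $v\in(\BV(U))^d$ with values in $\widehat U$,
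\begin{equation}\label{e.layer}
\inf J_{\mu,\la,*}\le\int|v(x)-x|^2\dif\mu(x)+\la\int_{U\cap\{\tau\ge t\}}\rho^2\,\Phi(Dv)+Ct.
\end{equation}
In particular,
\begin{equation}\label{e.layer.min}
\la\,|Du_{\mu,\la,*}|(U\cap\{\tau<t\})\le Ct.
\end{equation}
\end{prop}

\begin{proof}
Let $S$ be the sum of the first two terms on the right side of \eqref{e.layer}. By \eqref{e.apriori}, we may assume that $t\le t_0$ and $S\le C$. Let $\varphi(x):=x+tV(x)$. Since $\Phi$ is a norm, $\Phi(A\,D\varphi)\le(1+Ct)\Phi(A)$ for every matrix $A$. Both $\det D\varphi$ and $(\rho\circ\varphi)/\rho$ equal $1+O(t)$ on $U$. A change of variables and (G4) give $J_{\mu,\la,*}(v\circ\varphi)\le(1+Ct)S+Ct$, which proves \eqref{e.layer}. Taking $v=u_{\mu,\la,*}$ gives \eqref{e.layer.min}.
\end{proof}

The next statement is \cite[Proposition~3.1]{DM22}, except that we need it for an arbitrary coupling.

\begin{prop}\label{p.stability}
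Let $\nu,\nu'$ be probability measures supported within distance $1$ of $U$, and let $\pi$ be a coupling of them under which $|x-x'|\le\de$. Then
\[
\int|u_{\nu,\la,\ga}(x)-u_{\nu',\la,\ga}(x')|^2\dif\pi(x,x')\le C\ga\de.
\]
\end{prop}

\begin{proof}
The left side is bounded, so we may assume $\ga\de\le1$. For $f\in(L^2(\pi))^d$, let
\[
\mathcal J(f):=\int|f(x,x')-x|^2\dif\pi+\la\iint K_\ga(x-y)|f(x,x')-f(y,y')|\dif\pi(x,x')\dif\pi(y,y'),
\]
and define $\mathcal J'$ in the same way with $|f(x,x')-x'|^2$ and $K_\ga(x'-y')$. By Jensen's inequality, these functionals are minimized by $f(x,x'):=u_{\nu,\la,\ga}(x)$ and $f'(x,x'):=u_{\nu',\la,\ga}(x')$ respectively. Applying \eqref{e.convex} to both gives
\[
2\int|f-f'|^2\dif\pi\le[\mathcal J(f')-\mathcal J'(f')]+[\mathcal J'(f)-\mathcal J(f)].
\]
The two kernels differ by a factor of at most $\e^{2\ga\de}$. By \eqref{e.apriori}, each bracket is therefore at most $C\de+C(\e^{2\ga\de}-1)\le C\ga\de$.
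\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.frobenius}]
Testing with the identity map gives $\inf J_{\mu,\la,\infty}\le\la\cc\sqrt d\int\rho^2$, and shows that $u_{\mu,\la,*}$ converges to the identity in $L^2$ as $\la\to0$. By lower semicontinuity, $\liminf_{\la\to0}\la^{-1}\inf J_{\mu,\la,*}\ge\Phi(\mathrm{Id})\int\rho^2$. For $d\ge2$,
\[
\cc\sqrt d=\int\e^{-|z|}\,\frac{|z_1|+\cdots+|z_d|}{\sqrt d}\dif z<\int\e^{-|z|}|z|\dif z=\Phi(\mathrm{Id}),
\]
which proves the first claim. If $J$ is either functional and $u$ is its minimizer, then the derivative of $s\mapsto J(su)$ vanishes at $s=1$. As the fusion term is $1$-homogeneous, this yields $\inf J=\int(|x|^2-|u(x)|^2)\dif\mu(x)$. Hence the two minimizers have different norms.
\end{proof}

\section{A mollifier adapted to the exponential weight}\label{s.mollifier}

For $a\in(0,\frac12]$, let $\chi$ be the probability density on $\Rd$ proportional to $\exp(-a\sqrt{1+|x|^2})$. It satisfies
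\begin{equation}\label{e.chi}
|\nabla\chi|\le a\chi,\qquad|D^2\chi|\le C\chi,\qquad\chi(x+z)\le\e^{a|z|}\chi(x).
\end{equation}

\begin{prop}\label{p.mollifier}
If $a$ is sufficiently small, depending only on $d$, then for each unit vector $\theta$ there is a probability density $\psi(\cdot,\theta)$ on $\Rd$ such that $\frac12\chi\le\psi(\cdot,\theta)\le\frac32\chi$, $|\nabla_x\psi(\cdot,\theta)|\le C\chi$, and
\begin{equation}\label{e.factor}
\int_0^\infty r^{d-1}\e^{-r}\big[\psi(x+r\theta,\theta)-\psi(x,\theta)\big]\dif r=d!\,\partial_\theta\chi(x)\qquad(x\in\Rd).
\end{equation}
\end{prop}

\begin{proof}
In the sums below, $\omega$ ranges over the $d$-th roots of unity. The function $k(r):=\sum_{\omega\ne1}\omega\e^{-(1-\omega)r}$ is real and decays exponentially as $r\to\infty$. We set
\[
\psi(x,\theta):=\chi(x)-d\,\partial_\theta\chi(x)-\int_0^\infty k(r)\,\partial_\theta\chi(x+r\theta)\dif r.
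\]
This function has integral $1$ in $x$. By \eqref{e.chi}, for small $a$,
\[
|\psi(\cdot,\theta)-\chi|\le a\Big(d+\int_0^\infty|k(r)|\e^{ar}\dif r\Big)\chi\le\frac12\chi,
\]
and the gradient is bounded in the same way.

We check \eqref{e.factor} on the Fourier side, at a frequency $\xi$ with $s:=\mathrm i\,\xi\cdot\theta\ne0$. The partial fraction expansion $d/(1-t^d)=\sum_\omega\omega/(\omega-t)$, evaluated at $t=1-s$, gives
\[
\widehat\psi=\Big(1-ds-s\sum_{\omega\ne1}\frac{\omega}{1-\omega-s}\Big)\widehat\chi=\frac{ds}{(1-s)^{-d}-1}\,\widehat\chi.
\]
The left side of \eqref{e.factor} has Fourier transform $(d-1)!\,((1-s)^{-d}-1)\widehat\psi$, which is thus equal to $d!\,s\widehat\chi$.
\end{proof}

In polar coordinates, $\Phi(A)=d!\int_{|\theta|=1}|A\theta|\dif\theta$. Convolving \eqref{e.factor} with $u$, taking $L^1$ norms and integrating in $\theta$ therefore proves \eqref{e.lossless}.

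We fix $a$ from now on, and put \eqref{e.factor} in a form that can be used for discrete measures. Let
\[
\chi_\ga(x):=\ga^d\chi(\ga x),\qquad\psi_\ga(x,z):=\ga^d\psi(\ga x,z/|z|),\qquad\psi_\ga(x,0):=\chi_\ga(x).
\]
For a matrix $A$, let $q_A(z):=Az/|Az|$, with $q_A(z):=0$ if $Az=0$, and let $Q_A:=\int\e^{-|z|}q_A(z)\otimes z\dif z$. Writing a colon for the Frobenius inner product, we have
\begin{equation}\label{e.Q}
Q_A:A=\Phi(A)\qquad\text{and}\qquad|Q_A|\le C.
\end{equation}
For $x,y\in\Rd$, we define
\[
f_{x,y,A}(y'):=K_\ga(y-y')\,q_A(y-y')\big[\psi_\ga(x-y',y-y')+\psi_\ga(x-y,y'-y)\big].
\]
To integrate this function, we substitute $z=y-y'$ in the first term and $z=y'-y$ in the second. Since $q_A$ is odd and $0$-homogeneous, \eqref{e.factor} gives
\begin{equation}\label{e.f.mean}
\begin{aligned}
\int_\Rd f_{x,y,A}(y')\dif y'&=\int_\Rd K_\ga(z)q_A(z)\big[\psi_\ga(x-y+z,z)-\psi_\ga(x-y,z)\big]\dif z\\
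&=Q_A\nabla\chi_\ga(x-y).
\end{aligned}
\end{equation}
The normalized function $\bar f_{x,y,A}:=f_{x,y,A}/(\ga\chi_\ga(x-y))$ satisfies, by \eqref{e.chi} and $a\le\frac12$,
\begin{equation}\label{e.f.bound}
|\bar f_{x,y,A}(y')|+\ga^{-1}|\nabla_x\bar f_{x,y,A}(y')|\le C\ga^d\e^{-\ga|y-y'|/2}.
\end{equation}

\section{Comparison of the functionals}\label{s.compare}

In this section we fix $\mu\in\cP$, $\la>0$ and $\ga\ge1$. We first show that $u_{\mu,\la,*}$ is a good competitor for the nonlocal problem.

\begin{prop}\label{p.limsup}
We have $J_{\mu,\la,\ga}(u_{\mu,\la,*})\le\inf J_{\mu,\la,*}+C\eps$.
\end{prop}

\begin{proof}
We split the integral defining $F_{\mu,\ga}(u)$ in two. If $z:=y-x$ satisfies $|z|<\tau(x)$, then the segment $[x,y]$ lies in $U$, and for smooth $u$,
\[
|u(x)-u(y)|\rho(x)\rho(y)\le(1+C|z|)\int_0^1|Du(x+sz)z|\,\rho(x+sz)^2\dif s.
\]
Since $\int K_\ga(z)(1+C|z|)|Az|\dif z\le(1+C\eps)\Phi(A)$, these pairs contribute at most $(1+C\eps)F_{\mu,*}(u)$. By approximation, this bound also holds for $u=u_{\mu,\la,*}$.

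For the remaining pairs, fix $r>0$ and a maximal $r$-separated subset of $\partial U$. Each pair with $\tau(x)\le|x-y|\le r$ lies in a ball of radius $3r$ centered in this subset. By (G3), bounded overlap and \eqref{e.layer.min}, the function $u=u_{\mu,\la,*}$ satisfies
\[
\la\iint_{\{\tau(x)\le|x-y|\le r\}}|u(x)-u(y)|\dif\mu(x)\dif\mu(y)\le C\la r^{d+1}|Du|(U\cap\{\tau<Cr\})\le Cr^{d+2}.
\]
As $K_\ga(z)=\ga^{d+2}\int_{|z|}^\infty\e^{-\ga r}\dif r$, the remaining pairs contribute to $\la F_{\mu,\ga}(u)$ at most $C\ga^{d+2}\int_0^\infty r^{d+2}\e^{-\ga r}\dif r\le C\eps$. We conclude with \eqref{e.apriori}.
\end{proof}

We prove the converse inequality for all measures that resemble $\mu$ at scale $\eps$. Fix an $\eps$-net $\mathcal A$ of the Frobenius unit sphere with at most $C\ga^{d^2}$ elements. By (G1), we can also fix $c_0=c_0(U,\Lambda)>0$ such that $\mu(B(x,\eps/2))\ge2c_0\eps^d$ for all $x\in\overline U$.

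\begin{defn}\label{d.accurate}
Let $\sigma\in[0,1]$. A probability measure $\nu$ on $\overline U$ is \emph{$\sigma$-accurate} if, for all $x\in\overline U$, $y\in\supp\nu$ and $A\in\mathcal A$,
\[
\nu(B(x,\eps))\ge c_0\eps^d,\qquad|\chi_\ga*(\nu-\mu)(x)|\le\sigma,\qquad\Big|\int\bar f_{x,y,A}\dif(\nu-\mu)\Big|\le\sigma.
\]
\end{defn}

\begin{prop}\label{p.liminf}
If $\nu$ is $\sigma$-accurate, then $\inf J_{\mu,\la,*}\le\inf J_{\nu,\la,\ga}+C(\eps+\sigma)$.
\end{prop}

\begin{proof}
We write $u:=u_{\nu,\la,\ga}$ and define
\[
m:=\chi_\ga*\nu,\qquad v:=\frac{\chi_\ga*(u\nu)}{m},\qquad
\mathrm d\Theta(y,y'):=K_\ga(y-y')|u(y)-u(y')|\dif\nu(y)\dif\nu(y').
\]
The function $v$ is smooth and takes values in $\widehat U$, and the measure $\Theta$ has total mass $F_{\nu,\ga}(u)$. The first two conditions of Definition~\ref{d.accurate} imply that $m(x)$ and $\eps^{-d}\nu(B(x,\eps))$ lie in $[c,C]$ for all $x\in\overline U$.

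\smallskip
\emph{Step 1.} We show that there is a constant $b\in(0,a/2]$ such that, for $x\in U$,
\begin{equation}\label{e.poincare}
\ga^{d+1}\int\e^{-a\ga|x-y|/2}|u(y)-v(x)|\dif\nu(y)\le CH(x),\quad\text{where }H(x):=\ga^d\int\e^{-b\ga|x-y|}\dif\Theta(y,y').
\end{equation}
Let $Z$ be a maximal $\eps$-separated subset of $\overline U$. For $z\in Z$, let $u_z$ be the $\nu$-average of $u$ on $B_z:=B(z,\eps)$. If $z,z'\in Z$ and $|z-z'|\le3\eps$, then $K_\ga(y-y')\ge c\eps^{-d-1}$ on $B_z\times B_z$ and on $B_z\times B_{z'}$. Therefore
\begin{equation}\label{e.link}
\eps^d\int_{B_z}|u-u_z|\dif\nu+\eps^{2d}|u_z-u_{z'}|\le C\eps^{d+1}\Theta(B_z\times\Rd).
\end{equation}
Let $n\ge1$ be an integer. At most $Cn^d$ of the balls $B_z$ meet $B(x,n\eps)$, and they cover $\overline U\cap B(x,n\eps)$. By (G2), any two of their centers are joined by a chain of distinct points of $Z\cap B(x,Cn\eps)$ with steps of length at most $3\eps$. We sum \eqref{e.link} along the chain, use the bounded overlap of the balls, and then sum over the pairs of centers. For some constant $C_1\ge1$, this gives
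\[
\iint_{B(x,n\eps)^2}|u(y)-u(y')|\dif\nu(y)\dif\nu(y')\le Cn^{2d}\eps^{d+1}\Theta(B(x,C_1n\eps)\times\Rd).
\]
By the definition of $v$, the left side of \eqref{e.poincare} is thus at most
\begin{multline*}
C\ga^{2d+1}\iint\e^{-a\ga(|x-y|+|x-y'|)/2}|u(y)-u(y')|\dif\nu(y)\dif\nu(y')\\
\le C\ga^d\sum_{n\ge1}n^{2d}\e^{-an/2}\,\Theta(B(x,C_1n\eps)\times\Rd).
\end{multline*}
This yields \eqref{e.poincare} with $b=a/(4C_1)$.

\smallskip
\emph{Step 2.} Let $\eta(x):=\eps+\sigma+\e^{-a\ga\tau(x)/2}$. We show that, for $x\in U$,
\begin{equation}\label{e.pointwise}
\rho(x)^2\Phi(Dv(x))\le I(x)+C\eta(x)H(x),\quad\text{where }I(x):=\int\psi_\ga(x-y,y'-y)\dif\Theta(y,y').
\end{equation}
We extend $\rho$ by zero outside $U$. For every $y'\in\Rd$,
\begin{equation}\label{e.rho}
|\rho(y')-\rho(x)|\le C|x-y'|+C\mathbf 1_{\{|x-y'|\ge\tau(x)\}}\le C\eta(x)\e^{a\ga|x-y'|/2}.
\end{equation}
Integrating \eqref{e.rho} against $\chi_\ga(x-y')$ and using the accuracy of $\nu$, we get
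\begin{equation}\label{e.m}
|m(x)-\rho(x)|\le C\eta(x).
\end{equation}
Integrating it against $|f_{x,y,A}(y')|$ instead, and using \eqref{e.f.mean}, \eqref{e.f.bound} and the accuracy of $\nu$, we get
\begin{equation}\label{e.f.nu}
\Big|\int f_{x,y,A}\dif\nu-\rho(x)Q_A\nabla\chi_\ga(x-y)\Big|\le C\eta(x)\ga^{d+1}\e^{-a\ga|x-y|/2}
\end{equation}
for $y\in\supp\nu$ and $A\in\mathcal A$. We now pair each of the two terms on the left with $u(y)-v(x)$ and integrate in $y$. For the first, exchanging $y$ and $y'$ in the first half of $f_{x,y,A}$ gives
\begin{multline*}
\iint(u(y)-v(x))\cdot f_{x,y,A}(y')\dif\nu(y')\dif\nu(y)\\
=\iint K_\ga(y-y')\psi_\ga(x-y,y'-y)\,q_A(y'-y)\cdot(u(y')-u(y))\dif\nu(y')\dif\nu(y)\le I(x),
\end{multline*}
since $\psi_\ga\ge0$ and $|q_A|\le1$. For the second, we use the identity
\[
m(x)Dv(x)=\int(u(y)-v(x))\otimes\nabla\chi_\ga(x-y)\dif\nu(y).
\]
By \eqref{e.poincare} and \eqref{e.f.nu}, we obtain
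\[
\rho(x)m(x)\,Q_A:Dv(x)\le I(x)+C\eta(x)H(x)\qquad\text{and}\qquad|Dv(x)|\le CH(x).
\]
If $Dv(x)\ne0$, we choose $A\in\mathcal A$ within distance $\eps$ of $Dv(x)/|Dv(x)|$. By \eqref{e.Q}, we then have $|Q_A:Dv(x)-\Phi(Dv(x))|\le C\eps|Dv(x)|$. Together with \eqref{e.m}, this proves \eqref{e.pointwise}. If $Dv(x)=0$, there is nothing to prove.

\smallskip
\emph{Step 3.} For $M\ge2/b$, let $\beta(x):=(1-\e^{1-\ga\tau(x)/M})_+$ on $U$, and $\beta:=0$ elsewhere. We show that, if $M$ is a sufficiently large constant,
\begin{equation}\label{e.absorb}
\int_U\beta\rho^2\Phi(Dv)\dif x\le(1+C(\eps+\sigma))F_{\nu,\ga}(u).
\end{equation}
The constants in this step do not depend on $M$. Let $y\in\overline U$. On $B(y,\eps)$ we have $1-\beta\ge\e^{-\ga\tau(y)/M}$. Since $\psi_\ga(\cdot,z)$ is a probability density bounded below by $\chi_\ga/2$, it follows that
\[
\int\beta I\dif x\le\int\big(1-c\,\e^{-\ga\tau(y)/M}\big)\dif\Theta(y,y').
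\]
If $\beta(x)>0$, then $\ga\tau(x)\ge M$. Using $1/M\le b/2\le a/4$, we find for such $x$ that
\[
\e^{-a\ga\tau(x)/2}\le\e^{-aM/4}\e^{-\ga\tau(x)/M}\le\e^{-aM/4}\e^{-\ga\tau(y)/M}\e^{b\ga|x-y|/2}.
\]
Consequently,
\[
\int\beta\eta H\dif x\le C(\eps+\sigma)F_{\nu,\ga}(u)+C\e^{-aM/4}\int\e^{-\ga\tau(y)/M}\dif\Theta(y,y').
\]
We integrate \eqref{e.pointwise} against $\beta$, and fix $M$ so large that the last term is absorbed by the gain in the bound on $\int\beta I$. This gives \eqref{e.absorb}.

\smallskip
\emph{Step 4.} We conclude. By Jensen's inequality, for $x\in U$,
\[
m(x)|v(x)-x|^2\le\int\chi_\ga(x-y)\big(|u(y)-y|^2+C|x-y|\big)\dif\nu(y).
\]
By (G1), we have $\int_U\eta\le C(\eps+\sigma)$. Integrating over $U$ and using \eqref{e.m}, we get
\begin{equation}\label{e.fidelity}
\int|v(x)-x|^2\dif\mu(x)\le\int|u(y)-y|^2\dif\nu(y)+C(\eps+\sigma).
\end{equation}
Now apply \eqref{e.layer} with $t=M\eps(1+T)$, where $T$ is a standard exponential random variable. The probability that $\tau(x)\ge t$ is $\beta(x)$, so taking expectations gives
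\[
\inf J_{\mu,\la,*}\le\int|v(x)-x|^2\dif\mu(x)+\la\int_U\beta\rho^2\Phi(Dv)\dif x+C\eps.
\]
The result follows from \eqref{e.absorb}, \eqref{e.fidelity} and \eqref{e.apriori}.
\end{proof}

\section{Proof of Theorem~\ref{t.upper}}\label{s.upper}

We first check that empirical measures are accurate.

\begin{prop}\label{p.sample}
There is a constant $C_2<\infty$ such that, if $\mu\in\cP$, $N\ge2$ and $\sigma:=C_2(\ga^dN^{-1}\log N)^{1/2}\le1$, then $\mu_N$ is $\sigma$-accurate with probability at least $1-1/N$.
\end{prop}

\begin{proof}
For large $C_2$ we have $\ga^d\le N$, and $1/N$ is at most a small multiple of $\sigma$. Fix $x$, $A$ and $n$, and condition on $X_n=y$. By \eqref{e.f.bound}, the independent vectors $\bar f_{x,y,A}(X_j)$, $j\ne n$, are bounded by $C\ga^d$, and have mean $O(1)$ and second moment $O(\ga^d)$. The term $j=n$ vanishes, which creates a bias $O(1/N)$. Bernstein's inequality gives
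\[
\mathbf P\Big(\Big|\int\bar f_{x,X_n,A}\dif(\mu_N-\mu)\Big|>\frac\sigma2\Big)\le C\exp(-cN\sigma^2\ga^{-d})=CN^{-cC_2^2}.
\]
The same bound holds for the event $|\chi_\ga*(\mu_N-\mu)(x)|>\sigma/2$. Since $N\eps^d\ge C_2^2\log N$, it also holds for the event $\mu_N(B(x,\eps/2))<c_0\eps^d$.

We take a union bound over $n\le N$, $A\in\mathcal A$, and $x$ in an $N^{-3}$-net of $\overline U$. The number of events is polynomial in $N$, so for large $C_2$ their total probability is at most $1/N$. The functions $\bar f_{x,y,A}(y')$ and $\chi_\ga(x-y')$ are Lipschitz in $x$ with constant $C\ga^{d+1}\le CN^2$, and $N^{-3}\le\eps/2$. If none of the events occurs, the conditions of Definition~\ref{d.accurate} therefore hold for all $x\in\overline U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.upper}]
The measure $\mu$ is $0$-accurate. By Propositions~\ref{p.limsup} and~\ref{p.liminf},
\[
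\inf J_{\mu,\la,*}-C\eps\le\inf J_{\mu,\la,\ga}\le J_{\mu,\la,\ga}(u_{\mu,\la,*})\le\inf J_{\mu,\la,*}+C\eps.
\]
Together with \eqref{e.convex}, this proves \eqref{e.main}. The bound \eqref{e.main.W} follows from \eqref{e.main}, Proposition~\ref{p.stability}, and the boundedness of the minimizers.

Let $\sigma$ be as in Proposition~\ref{p.sample}. If $\sigma>1$, then \eqref{e.main.N} is trivial. Otherwise, Propositions~\ref{p.liminf} and~\ref{p.sample} and \eqref{e.apriori} give
\[
\E\inf J_{\mu_N,\la,\ga}\ge\inf J_{\mu,\la,*}-C(\eps+\sigma).
\]
The diagonal terms of the fusion sum vanish, so
\[
\E J_{\mu_N,\la,\ga}(u_{\mu,\la,*})\le J_{\mu,\la,\ga}(u_{\mu,\la,*})\le\inf J_{\mu,\la,*}+C\eps.
\]
Subtracting, and applying \eqref{e.convex} to $J_{\mu_N,\la,\ga}$, we obtain \eqref{e.main.N}.
\end{proof}

\begin{rem}\label{r.components}
Suppose that $U$ is a finite union of Lipschitz domains at mutual distance at least $\Delta>0$. The proofs of Propositions~\ref{p.limsup}, \ref{p.liminf} and~\ref{p.sample} apply to the restrictions of $\mu$ and $\mu_N$ to each component, since they do not need the total mass to be exactly $1$. The fusion terms between different components are nonnegative, and at $u_{\mu,\la,*}$ they sum to at most $C\la\ga^{d+1}\e^{-\ga\Delta}$. Hence \eqref{e.main} and \eqref{e.main.N} hold with this term added. For large $\la$, the Poincar\'e inequality shows that $u_{\mu,\la,*}$ sends each component to its centroid. This improves the rate in \cite[Theorem~1.2]{DM22} to $(\log N/N)^{1/(d+2)}$, without any star-shapedness assumption.
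\end{rem}

\section{Densities with a valley}\label{s.valley}

From now on $U=(-1,1)\times(0,1)^{d-1}$, and we write $x=(x_1,x')$. We call $g\in\mathcal C^2([0,1]^{d-1})$ \emph{admissible} if $|g|\le\frac1{100}$, $|\nabla g|\le1$, $|D^2g|\le1$, and $\nabla g$ vanishes near the boundary. (If $d=1$, then $g$ is a number.) Given such a $g$, we set
\[
s(x):=x_1-g(x'),\qquad U_\pm:=U\cap\{\pm s>0\},\qquad\Gamma:=U\cap\{s=0\}.
\]

\begin{prop}\label{p.valley}
Let $\kappa>0$ be sufficiently small, depending only on $d$, and let $\la:=\kappa^{-3/2}$. Suppose that $g$ is admissible, and that $\mu$ is a probability measure on $U$ with a Lipschitz density $\rho$ satisfying
\begin{equation}\label{e.valley}
\kappa+\tfrac14|s|\le\rho\le\kappa+2|s|.
\end{equation}
Then $u_{\mu,\la,*}$ equals a constant $p_\pm$ on $U_\pm$, and $\pm p_\pm\cdot\e_1\ge\frac1{20}$.
\end{prop}

\begin{proof}
In this proof, constants depend only on $d$.

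\smallskip
\emph{Step 1.} We define the candidate. Let $m_\pm:=\mu(U_\pm)$, and let $z_\pm$ be the $\mu$-centroid of $U_\pm$. By \eqref{e.valley}, we have $m_\pm\in[\frac1{10},1]$ and
\[
\pm m_\pm z_\pm\cdot\e_1\ge\int_{U_\pm}|s|\dif\mu-0.01\ge\frac{0.99^3}{12}-0.01>0.07.
\]
Let $|\Gamma|\le\sqrt2$ be the area of $\Gamma$, and set
\[
\ell:=\frac{z_+-z_-}{|z_+-z_-|},\qquad p_\pm:=z_\pm\mp\frac{\la\cc\kappa^2|\Gamma|}{2m_\pm}\,\ell.
\]
Since $\la\kappa^2=\sqrt\kappa$ is small, we have $\pm p_\pm\cdot\e_1\ge\frac1{20}$, and $p_+-p_-$ is a positive multiple of $\ell$. Let $u:=p_\pm$ on $U_\pm$.

Let $v\in(L^2(U)\cap\BV(U))^d$, with traces $v_\pm$ on $\Gamma$. We have $\Phi(p\otimes n)=\cc|p|$ for unit vectors $n$, and $\rho=\kappa$ on $\Gamma$. Moreover, $|p_+-p_-+v_+-v_-|\ge|p_+-p_-|+\ell\cdot(v_+-v_-)$. Hence $J_{\mu,\la,*}(u+v)-J_{\mu,\la,*}(u)\ge T_++T_-$, where
\[
T_\pm:=2\int_{U_\pm}(p_\pm-x)\cdot v\dif\mu\pm\la\cc\kappa^2\int_\Gamma\ell\cdot v_\pm+\la\int_{U_\pm}\rho^2\,\Phi(Dv).
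\]
By symmetry it suffices to show that $T_+\ge0$. Our choice of $p_+$ ensures that $T_+$ does not change when a constant is added to $v$.

\smallskip
\emph{Step 2.} We show that this constant can be chosen so that
\begin{equation}\label{e.hardy}
\int_{U_+}|v|\dif x\le C\int_{U_+}s\dif|Dv|.
\end{equation}
This is a weighted Poincar\'e inequality of the type in \cite{BS}. The map $x\mapsto(s(x)/(1-g(x')),x')$ is uniformly bi-Lipschitz, so we may assume that $U_+=(0,1)^d$ and $s=x_1$. We subtract the mean of $v$ over $\{x_1>\frac12\}$, so that the usual Poincar\'e inequality controls $v$ on this half. On almost every line parallel to $\e_1$, and for almost every $t$, we have
\[
\int_0^t|v|\le t|v(t)|+\int_0^tx_1\dif|D_1v|.
\]
Averaging over $t\in(\frac12,1)$ and integrating in $x'$ gives \eqref{e.hardy}.

\smallskip
\emph{Step 3.} We bound the trace term. The unit vector field $n:=(1,-\nabla g)/\sqrt{1+|\nabla g|^2}$ is normal to $\Gamma$, tangent to the lateral boundary of $U$, and has bounded divergence. The divergence theorem for $(\ell\cdot v)(1-2s)_+\,n$ on $U_+$ gives
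\[
\Big|\int_\Gamma\ell\cdot v_+\Big|\le|(Dv)n|(U_+)+C\int_{U_+}|v|\dif x.
\]
For every matrix $A$, we have $\cc An=\int\e^{-|z|}\sgn(z\cdot n)Az\dif z$, so $\cc|An|\le\Phi(A)$. Using also $\rho^2-\kappa^2\ge\kappa s/2$ and \eqref{e.hardy}, we conclude that
\[
T_+\ge\la\int_{U_+}(\rho^2-\kappa^2)\,\Phi(Dv)-C(1+\la\kappa^2)\int_{U_+}|v|\dif x\ge(c\kappa^{-1/2}-C)\int_{U_+}s\dif|Dv|.
\]
This is nonnegative for small $\kappa$.
\end{proof}

We fix $\kappa\le\frac14$ such that Proposition~\ref{p.valley} applies and such that $\la:=\kappa^{-3/2}$ satisfies
\begin{equation}\label{e.lambda}
\la\cc>20(\diam U)^2.
\end{equation}
We also set $\Lambda:=1/\kappa$ and $\alpha:=1-2\kappa\in[\frac12,1]$. All constants now depend only on $d$.

For $h\in\R$, let $W(\cdot,h)$ be the continuous function that equals $|t|$ for $|t|\ge2|h|$, vanishes at $h$, and is affine on $[-2|h|,h]$ and on $[h,2|h|]$. Then $W$ is $2$-Lipschitz in each variable, and
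\[
\tfrac12|t-h|\le W(t,h)\le2|t-h|,\qquad\int_\R\big(W(t,h)-|t|\big)\dif t=0.
\]
For admissible $g$, the density
\[
\rho^g(x):=\kappa+\alpha W(x_1,g(x'))
\]
therefore defines a measure $\mu^g\in\cP$ that satisfies \eqref{e.valley}.

\section{Proof of Theorem~\ref{t.lower}}\label{s.lower}

Since $\la$ is fixed, we drop it from the subscripts. When $\mu$ satisfies \eqref{e.valley} with $g=0$, we write $S_t$ for the function equal to $p_-$ on $\{x_1<t\}$ and to $p_+$ on $\{x_1>t\}$. Thus $u_{\mu,*}=S_0$.

\begin{proof}[Proof of part (1)]
We take the asymmetric valley
\[
\rho(x):=\kappa+\alpha\big(|x_1|+\tfrac12x_1\big),
\]
which defines a measure $\mu\in\cP$ satisfying \eqref{e.valley} with $g=0$. Let $v:=u_{\mu,\ga}-S_0$, and suppose for contradiction that $\ga\|v\|_{L^2}^2\to0$ along a sequence $\ga\to\infty$.

\smallskip
\emph{Step 1.} We show that $F_{\mu,\ga}(v)\to0$. Fix $M\ge1$, let $L:=U\cap\{|x_1|\le M\eps\}$, and write $F_{\mu,\ga}=F'+F''$, where $F'$ is the contribution of $L\times L$. Both $F'$ and $F''$ are seminorms, and
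\[
F'(v)\le C\ga\|v\|_{L^1(L)}\le C(M\ga)^{1/2}\|v\|_{L^2}\to0.
\]
Minimality gives $F_{\mu,\ga}(u_{\mu,\ga})\le F_{\mu,\ga}(S_0)+o(1)$, and hence $F''(u_{\mu,\ga})\le F''(S_0)+o(1)$. Also,
\[
F''(S_0)\le C\int_{\{|z|\ge M\eps\}}K_\ga(z)|z_1|\dif z\le C\e^{-M/2}.
\]
Thus $\limsup F_{\mu,\ga}(v)\le C\e^{-M/2}$, and $M$ is arbitrary.

\smallskip
\emph{Step 2.} We show that $S_0$ is almost stationary under displacements of its jump. For $|t|<\frac12$, the map $\varphi_t(x):=x+t(1-x_1^2)\e_1$ is a diffeomorphism of $U$. With $\rho_t:=(\rho\circ\varphi_t)\det D\varphi_t$, we have for bounded $u$ that
\begin{align*}
J_{\mu,\ga}(u\circ\varphi_t^{-1})={}&\int_U|u-\varphi_t|^2\rho_t\dif x\\
&+\la\iint_{U^2}K_\ga(\varphi_t(x)-\varphi_t(y))|u(x)-u(y)|\rho_t(x)\rho_t(y)\dif x\dif y.
\end{align*}
By dominated convergence, this has a derivative $\mathcal D(u)$ at $t=0$. Minimality gives $\mathcal D(u_{\mu,\ga})=0$. Differentiating under the integrals and subtracting, we obtain
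\begin{align*}
|\mathcal D(S_0)|&\le C\|v\|_{L^1}+C\iint_{U^2}(1+\ga|x-y|)K_\ga(x-y)|v(x)-v(y)|\dif x\dif y\\
&\le C\|v\|_{L^1}+CF_{\mu,\ga}(v).
\end{align*}
For the second inequality, we used $(1+\ga|z|)K_\ga(z)\le CK_\ga(z/2)$ and the triangle inequality through the midpoint $(x+y)/2\in U$. By Step~1, $\mathcal D(S_0)\to0$.

\smallskip
\emph{Step 3.} We compute $\mathcal D(S_0)$ directly. Since $S_0\circ\varphi_t^{-1}=S_t$,
\[
\mathcal D(S_0)=\kappa\int_\Gamma\Big(|p_--x|^2-|p_+-x|^2+2\la|p_+-p_-|\int_UK_\ga(x-y)\sgn(y_1)\rho(y)\dif y\Big)\dif x'.
\]
By reflection in $\{y_1=0\}$, only the odd part $\alpha y_1/2$ of $\rho$ contributes to the inner integral, which thus converges boundedly to $\alpha\cc/2$. As $|p_+-p_-|\ge\frac1{10}$ and $\alpha\ge\frac12$, we get
\[
\liminf\mathcal D(S_0)\ge\kappa\big(\la\cc/20-(\diam U)^2\big).
\]
This is positive by \eqref{e.lambda}, contradicting Step~2.
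\end{proof}

\begin{proof}[Proof of part (2)]
\emph{Step 1.} We construct two nearby measures with distant limits. For $h>0$, let $\mu^\pm$ be the measures $\mu^g$ with $g\equiv\pm h$. Their densities depend only on $x_1$ and are at least $\kappa$, and the distribution functions of $x_1$ differ by at most $8h^2$. Monotone rearrangement in $x_1$ thus gives a coupling $\pi_h$ of $\mu^+$ and $\mu^-$ under which
\begin{equation}\label{e.close}
|x-y|\le8h^2/\kappa.
\end{equation}
We take $h\le\min(\frac1{100},\frac\kappa{16})$, so that this is at most $h/2$. If $|y_1|<h/2$, then $x_1<h$ and $y_1>-h$. By Proposition~\ref{p.valley},
\begin{equation}\label{e.far}
|u_{\mu^+,*}(x)-u_{\mu^-,*}(y)|\ge\tfrac1{10}\quad\text{on $\{|y_1|<h/2\}$, a set of $\pi_h$-measure at least $\kappa h$.}
\end{equation}

\smallskip
\emph{Step 2.} We bound $\cE_\de^{\mathrm{opt}}$. Take $h=c\sqrt\de$, with $c$ so small that Step~1 applies and $8h^2/\kappa\le\de$. The observation $\nu=\mu^-$ is compatible with $\mu=\mu^+$, through $\pi_h$, and with $\mu=\mu^-$, through the diagonal coupling. By \eqref{e.far}, whatever the output of the algorithm, the two errors sum to at least $\kappa h/200$. Hence $\cE_\de^{\mathrm{opt}}\ge c\sqrt\de$.

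\smallskip
\emph{Step 3.} We show that $\cE_\de(\ga)\ge c\eps$. By \eqref{e.close}, \eqref{e.far}, Proposition~\ref{p.stability} and the triangle inequality,
\begin{equation}\label{e.twopoint}
\frac{\kappa h}{100}\le3\sum_\pm\int|u_{\mu^\pm,\ga}-u_{\mu^\pm,*}|^2\dif\mu^\pm+C\ga h^2\le6\cE_\de(\ga)+C\ga h^2.
\end{equation}
It suffices to take for $h$ a small multiple of $\eps$.

\smallskip
\emph{Step 4.} It remains to show that $\cE_\de(\ga)\ge c\min(1,\ga\de)$. We do so by digging a narrow second valley next to the true one. Suppose that $\cE_\de(\ga)/\min(1,\ga\de)\to0$ along some sequence of parameters. We can then choose sequences of positive numbers $t$ and $\sigma$ such that
\[
c\eps\le\cE_\de(\ga)\ll t\ll\sigma\ll\min(1,\ga\de),
\]
where $\ll$ means that the ratio tends to zero. Let $\mu:=\mu^0$. Let $\vartheta(r)$ be $-1$ for $|r|\le1$, $1$ for $1<|r|\le2$, and $0$ otherwise, and let $\nu$ have the density
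\[
\tilde\rho(x):=\kappa+\alpha|x_1|+\sigma\vartheta(\ga(x_1-t))
\]
on $U$. Monotone rearrangement of $\mu$ into $\nu$ moves points only within the slab $L:=U\cap\{|x_1-t|\le2\eps\}$, and by at most $C\sigma\eps\le\de$. Since $S_0$ is constant on $L$, the functions $u:=u_{\nu,\ga}$ and $v:=u-S_0$ satisfy
\[
\|v\|_{L^2}^2\le C\cE_\de(\ga)=o(t).
\]

We claim that $u$ has little energy in $L$. Let $\zeta$ be a $(4/t)$-Lipschitz function of $x_1$ with values in $[0,1]$, equal to $0$ for $|x_1-t|\le t/4$ and to $1$ for $|x_1-t|\ge t/2$. The function $\tilde u:=S_0+\zeta v$ satisfies
\[
\tilde u(x)-\tilde u(y)=\zeta(x)(u(x)-u(y))+(1-\zeta(x))(S_0(x)-S_0(y))+(\zeta(x)-\zeta(y))v(y).
\]
The second term vanishes unless $|x-y|\ge t/2$, and so does the third if $|y_1-t|>t$. Therefore, these two terms contribute to $F_{\mu,\ga}(\tilde u)$ at most
\[
C\int_{\{|z|\ge t/2\}}K_\ga(z)|z|\dif z+\frac Ct\int_{U\cap\{|y_1-t|\le t\}}|v|\dif y\le C\e^{-\ga t/4}+Ct^{-1/2}\|v\|_{L^2}=o(1).
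\]
As $\zeta=0$ on $L$, we obtain
\[
J_{\mu,\ga}(\tilde u)\le J_{\mu,\ga}(u)-\la F_L+o(1),\quad\text{where }F_L:=\iint_{L\times U}K_\ga(x-y)|u(x)-u(y)|\dif\mu(x)\dif\mu(y).
\]
The densities of $\mu$ and $\nu$ have ratio $1+O(\sigma)$, so $J_{\mu,\ga}(u)\le\inf J_{\mu,\ga}+o(1)$. Hence $F_L\to0$, as claimed. The two densities agree outside $L$, so \eqref{e.main} yields
\begin{equation}\label{e.dip}
\inf J_{\nu,\ga}\ge J_{\mu,\ga}(u)-C\sigma(\eps+F_L)\ge\inf J_{\mu,*}-o(\sigma).
\end{equation}

On the other hand, a jump in the second valley does better than this. For $x_1<t<y_1$,
\[
\tilde\rho(x)\tilde\rho(y)\le\kappa^2+\kappa\sigma\big[\vartheta(\ga(x_1-t))+\vartheta(\ga(y_1-t))\big]+C(t+\sigma^2+|x-y|).
\]
The right side is positive, so when integrating it we may drop the constraints $|x_1|,|y_1|<1$ and $y'\in(0,1)^{d-1}$. With $G(r):=\int_{\{z_1>r\}}\e^{-|z|}\dif z$, this gives
\[
F_{\nu,\ga}(S_t)\le|p_+-p_-|\Big(\cc\kappa^2+4\kappa\sigma\int_0^2\vartheta(r)G(r)\dif r\Big)+C(t+\sigma^2+\eps).
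\]
The integral is negative because $G$ is strictly decreasing, and $F_{\mu,*}(S_0)=\cc\kappa^2|p_+-p_-|$. The quadratic terms of $J_{\nu,\ga}(S_t)$ and $J_{\mu,*}(S_0)$ differ by $O(t)$. Thus $J_{\nu,\ga}(S_t)\le\inf J_{\mu,*}-c\sigma+o(\sigma)$, which contradicts \eqref{e.dip}.
\end{proof}

\begin{proof}[Proof of part (3)]
\emph{Step 1.} We bound $\cR_N(\ga)$. Draw $N$ independent pairs from $\pi_h$. This couples the empirical measures of samples from $\mu^+$ and $\mu^-$ in such a way that \eqref{e.close} holds. The argument for \eqref{e.twopoint}, after taking expectations, gives $\kappa h/100\le6\cR_N(\ga)+C\ga h^2$. Hence $\cR_N(\ga)\ge c/\ga$.

To obtain the bound $cN^{-1/d}/\log N$, it now suffices to show that $\cR_N(\ga)\ge c$ when $\ga\ge C_3N^{1/d}\log N$, for a large constant $C_3$. Take $\mu=\mu^0$. The optimality condition for the $n$-th representative gives
\[
|u_{\mu_N,\ga}(X_n)-X_n|\le\frac\la N\sum_{j\ne n}K_\ga(X_n-X_j).
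\]
With probability at least $c$, we have $|X_n\cdot\e_1|\le\frac1{100}$ and no other datapoint lies within distance $cN^{-1/d}$ of $X_n$. On this event, the right side is at most $\la\ga^{d+1}\exp(-c\ga N^{-1/d})$, which is less than $\frac1{100}$ for large $C_3$. Since $|u_{\mu,*}(X_n)\cdot\e_1|\ge\frac1{20}$, the error at $X_n$ is then at least $\frac3{100}$.

\smallskip
\emph{Step 2.} We bound $\cR_N^{\mathrm{opt}}$ by Assouad's method; see \cite[Chapter~2]{Tsy}. Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^{d-1}$ and equal to $1$ on $[\frac14,\frac34]^{d-1}$. For an integer $k\ge1$, divide $(0,1)^{d-1}$ into the $k^{d-1}$ cubes $z_j+(0,1/k)^{d-1}$. For a vector of signs $\omega=(\omega_j)$, let
\[
g_\omega(x'):=h\sum_j\omega_j\,\phi(k(x'-z_j)),\qquad h:=c_1k^{-2}.
\]
(If $d=1$, this means $g_\omega=\pm h$.) These functions are admissible if the constant $c_1$ is small enough.

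Let $\omega^j$ be obtained from $\omega$ by flipping the $j$-th sign. The densities associated with $\omega$ and $\omega^j$ are at least $\kappa$, and differ by at most $2h$, on a set of volume at most $4hk^{1-d}$. Their Kullback--Leibler divergence is therefore at most $Ch^3k^{1-d}\le Ck^{-(d+5)}$. We take $k:=\lceil C_4N^{1/(d+5)}\rceil$ with $C_4$ large. By Pinsker's inequality, the corresponding laws of $N-1$ samples are at total variation distance at most $\frac12$.

Fix an algorithm and an index $n$. Let $r_\omega(x)$ be the mean-square error of the algorithm at $X_n$ under $\mu^{g_\omega}$, conditionally on $X_n=x$. Let
\[
L_j:=(-h,h)\times\big(z_j+[\tfrac1{4k},\tfrac3{4k}]^{d-1}\big).
\]
For $x\in L_j$, Proposition~\ref{p.valley} shows that the correct outputs under $\omega$ and $\omega^j$ are at distance at least $\frac1{10}$. The actual output depends only on $x$ and the other $N-1$ samples, so $r_\omega(x)+r_{\omega^j}(x)\ge\frac1{400}$. The average of $\int r_\omega\dif\mu^{g_\omega}$ over $\omega$ is thus at least
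\[
\frac\kappa{800}\sum_j|L_j|\ge ch\ge cN^{-2/(d+5)}.
\]
Averaging over $n$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of bounded variation and free discontinuity problems}. Oxford University Press, 2000.

\bibitem{BS} H.~P. Boas and E.~J. Straube. Integral inequalities of Hardy and Poincar\'e type. \emph{Proc. Amer. Math. Soc.}, 103, 1988.

\bibitem{BBM} J.~Bourgain, H.~Brezis, and P.~Mironescu. Another look at Sobolev spaces. In \emph{Optimal control and partial differential equations}. IOS Press, 2001.

\bibitem{BIK} D.~Burago, S.~Ivanov, and Y.~Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.

\bibitem{CNP} A.~Chambolle, M.~Novaga, and V.~Pagliari. On the convergence rate of some nonlocal energies. arXiv:1907.06030.

\bibitem{DM22} A.~Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. arXiv:2109.09589. Statements and numbering refer to the arXiv version.

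\bibitem{DM24} A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.}, 25(123):1--40, 2024.

\bibitem{EG} A.~Ern and J.-L. Guermond. Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes. \emph{Comput. Methods Appl. Math.}, 16, 2016.

\bibitem{GMT} N.~Garc\'ia Trillos, R.~Murray, and M.~Thorpe. From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. arXiv:2004.09304.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.}, 220, 2016.

\bibitem{HVBJ} T.~Hocking, J.-P. Vert, F.~Bach, and A.~Joulin. Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{International Conference on Machine Learning}, 2011.

\bibitem{LOL} F.~Lindsten, H.~Ohlsson, and L.~Ljung. Clustering using sum-of-norms regularization: with application to particle filter output computation. In \emph{IEEE Statistical Signal Processing Workshop}, 2011.

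\bibitem{PDSD} K.~Pelckmans, J.~De~Brabanter, J.~Suykens, and B.~De~Moor. Convex clustering shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem{Ponce} A.~C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations}, 19, 2004.

\bibitem{RX} S.~Rosen and J.~Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673.

\bibitem{STY} D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to nonparametric estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
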